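# Feasibility degrees, multisection and a plank theorem for polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval branch-and-bound methods use heuristic feasibility degrees to rank and to split undetermined boxes. We determine what such degrees guarantee when the constraints are polynomials. Let $n$ be the number of variables, $D$ the sum of the polynomial degrees, and $L=\ln(10\min\{D,\log_2 2n\})$. Every box has a subbox of relative width $1/(1500DL)$ on which none of the (nonzero) constraint polynomials vanishes. This width is best possible up to an absolute constant, for all $n$ and $D$. Thus Ball's plank theorem extends from hyperplanes to algebraic hypersurfaces with a logarithmic loss, and the loss cannot be avoided. Suppose further that for each constraint a point of the box is known which satisfies that constraint strictly. If an index computed from these points and from interval upper bounds is at most $1/(1500L)$, then the subbox can be chosen strictly feasible, and a sequence of line searches finds a feasible point. This threshold is optimal up to a factor $O(L)$.

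**Keywords:** global optimization, interval analysis, polynomial constraints, feasibility degree, multisection, plank theorem.

## 1. Introduction

We consider the problem

$$
\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_j(x)\le 0,\quad j=1,\dots,r,\\ & x\in \boldsymbol X_0,\end{array}\tag{1}
$$

where $\boldsymbol X_0\subset\mathbb R^n$ is a box, $f$ is continuous, and $g_j$ is a nonzero real polynomial of degree at most $d_j$, with $d_j\ge1$. We write $D=d_1+\dots+d_r$.

An interval branch-and-bound method for (1) encloses the range of each $g_j$ over a box. If the enclosures prove neither feasibility nor infeasibility, the box is undetermined. It cannot be discarded as infeasible, and it gives no upper bound on the minimum unless it is known to contain a feasible point. Markót, Fernández, Casado and Csendes [12] attached a *feasibility degree* to such boxes. They used it to select the next box and to decide into how many pieces to cut it. Their index is a heuristic, and two questions lie behind it. Must a box contain a feasible point if every constraint has a high feasibility degree on it? And how finely must the box be cut before a feasible piece appears?

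In this paper we study both questions in arbitrary dimension. The answers involve the quantity

$$
L(n,D)=\ln\bigl(10\min\{D,\log_2 2n\}\bigr).\tag{2}
$$

For the first question, the product of the feasibility degrees gives no guarantee, even with exact ranges. We show that a different aggregate does, provided that one strictly satisfying point is known for each constraint separately. The resulting test has a threshold of order $1/L(n,D)$.

For the second question we find the exact order. In the worst case, a number of parts per coordinate of order $D\,L(n,D)$ is necessary and sufficient to obtain a cell on which no constraint function vanishes. For boxes which pass the test, the same order is necessary and sufficient to obtain a strictly feasible cell. For linear constraints the order is $D$ in every dimension, by Ball's plank theorem [2]. Nonlinear constraints can therefore cost an additional factor of order $\min\{\log D,\log\log n\}$, and no more.

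Section 2 fixes the notation and reviews earlier work. In Section 3 we define the new index. Section 4 contains the main results: a plank theorem for polynomials on any centrally symmetric convex body, its consequences for boxes, and the matching construction. Section 5 shows how to compute a feasible point. The last section lists the questions left open.

## 2. Interval methods and plank theorems

We use the notation of [12]. Intervals, boxes and inclusion functions are set in boldface. Under- and overlining give the endpoints of an interval, and $w$ gives its width. All boxes have nonempty interior. The interval $\boldsymbol g_j(\boldsymbol X)$ contains the range of $g_j$ over $\boldsymbol X$, and it is called *exact* if the two coincide. A set is *strictly feasible* if all $g_j$ are negative on it.

The indices of [12] are

$$
pu_{\boldsymbol g_j}(\boldsymbol X)=\min\Bigl\{\frac{-\underline{\boldsymbol g}_j(\boldsymbol X)}{w(\boldsymbol g_j(\boldsymbol X))},1\Bigr\},\qquad pu(\boldsymbol X)=\prod_{j=1}^r pu_{\boldsymbol g_j}(\boldsymbol X).
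$$

They are used together with the RejectIndex $p(\hat f,\boldsymbol X)=(\hat f-\underline{\boldsymbol f}(\boldsymbol X))/w(\boldsymbol f(\boldsymbol X))$ of [6], where $\hat f$ estimates the minimum value $f^*$.

**Definition 1.** *A* subbox of relative width $\delta$ *of $\boldsymbol X$ is a translate of $\delta\boldsymbol X$ contained in $\boldsymbol X$. The* $k$-multisection *of $\boldsymbol X$ is its subdivision into $k^n$ subboxes of relative width $1/k$, called* cells.

Our statements are invariant under shifting and scaling of the coordinates. In the proofs we therefore take $\boldsymbol X=\boldsymbol B=[-1,1]^n$.

**Definition 2.** *A* plank *is a set $\{x:|\ell(x)|\le c\}$, where $\ell$ is a nonconstant affine function. Its* relative width *with respect to a convex body $K$ is $2c/(\max_K\ell-\min_K\ell)$.*

Ball's theorem [2] states that if finitely many planks cover a centrally symmetric convex body, then their relative widths sum to at least 1. A recent short proof is given in [1]. A corollary in [2] is that for any $D$ hyperplanes, such a body contains a homothetic copy of ratio $1/(D+1)$ whose interior misses them.

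For polynomials, two kinds of extension have been studied. The first concerns the distance from the zero set. Glazyrin, Karasev and Polyanskii [8] proved that the Euclidean unit ball has a point at distance at least $1/D$ from the zeros of any nonzero polynomial of degree $D$. For a box this gives a zero-free subbox of relative width of order $1/(D\sqrt n)$. Markov's inequality, applied at a maximum point of the modulus, gives the order $1/D^2$. We know of no better earlier bounds for boxes.

The second kind asks for a point of the unit ball $K$ of a normed space at which $|P_j|\ge a_j^{d_j}\max_K|P_j|$ for $j=1,\dots,r$, where $P_j$ has degree $d_j$. Carando, Pinasco and Rodríguez [5] proved that $\sum_j a_j<r^{1-r}$ suffices in complex spaces. In real dimension $n$, the Remez inequality of Brudnyi and Ganzburg [4] and a union bound show that $\sum_j a_j<1/(4n)$ suffices.

Within branch-and-bound, feasibility is usually verified near an approximately feasible point, using Newton-type tests or constraint qualifications [7,10,11]. The test below needs neither a common approximate solution nor a constraint qualification.

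Our existence proof maximizes a weighted product of polynomials times a radial factor. This idea comes from [13,15] and from [8,9], and [9] also uses subharmonicity. What we add is an averaging argument along real lines that works for every norm, together with a construction showing that the logarithm it loses is necessary.

## 3. A violation index for polynomial constraints

Lowering $\underline{\boldsymbol g}_j(\boldsymbol X)$ keeps an enclosure valid and drives $pu_{\boldsymbol g_j}(\boldsymbol X)$ to 1. A rigorous index must therefore replace this bound by a value that $g_j$ attains.

**Definition 3.** *A* witness *for constraint $j$ is a point $z_j\in\boldsymbol X$ with $g_j(z_j)<0$. Given witnesses, put $b_j=\max\{\overline{\boldsymbol g}_j(\boldsymbol X),0\}$ and*

$$
\nu_j=\frac{b_j}{b_j-g_j(z_j)},\qquad \nu(\boldsymbol X)=\sum_{j=1}^r\nu_j^{1/d_j}.
$$

*We call $\nu_j$ the* violation degree *of the constraint and $\nu(\boldsymbol X)$ the* violation index *of the box.*

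A witness may violate all the other constraints. If the enclosure is exact and $z_j$ minimizes $g_j$ over $\boldsymbol X$, then $\nu_j=1-pu_{\boldsymbol g_j}(\boldsymbol X)$, and we call $\nu_j$ *exact*. In all cases the polynomial

$$
P_j=\frac{b_j-g_j}{b_j-g_j(z_j)}
$$

satisfies

$$
P_j\ge0\ \text{ on }\boldsymbol X,\qquad P_j(z_j)=1,\qquad g_j(x)<0\iff P_j(x)>\nu_j.\tag{3}
$$

The following example explains the exponents.

*Example 1.* Let $d$ be even, $r\ge3$, and

$$
g_j(x)=(2/r)^d-(x_1-c_j)^d,\qquad c_j=-1+(2j-1)/r,\quad j=1,\dots,r.
$$

Every $x_1\in[-1,1]$ is within $1/r$ of some $c_j$, so $\boldsymbol B$ has no feasible point. The exact violation degrees are at most $(2/r)^d$. Hence $pu(\boldsymbol B)\ge1-2^dr^{1-d}$, which tends to 1 as $r\to\infty$. Likewise $\sum_j\nu_j^\beta\to0$ for every $\beta>1/d$. So neither the product nor any larger exponent can certify feasibility. Since $\nu(\boldsymbol B)\le2$, every valid threshold for the violation index is below 2.

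For linear and quadratic constraints, which are the ones used in the experiments of [12], a constant threshold follows from Ball's theorem.

**Proposition 1.** *If all $g_j$ have degree at most 2 and $\sum_j\sqrt{\nu_j}\le1/5$, then $\boldsymbol X$ contains a strictly feasible point.*

*Proof.* Let $A_j=\{x\in\frac12\boldsymbol B:P_j(x)\le\nu_j\}$. Suppose that $x_0\in A_j$, and put $v=z_j-x_0$. Then $\|v\|_\infty\le3/2$, and

$$
P_j(x+uv)=P_j(x)+u\,\ell(x)+au^2
$$

with an affine function $\ell$ and a constant $a$. For $x\in A_j$ and $0<u\le1/3$, both points $x\pm uv$ lie in $\boldsymbol B$. Hence (3) gives $|\ell(x)|\le\nu_j/u+au$.

Taking $x=x_0$ and $u=1/3$, we get $1=P_j(x_0)+\ell(x_0)+a\le4\nu_j+4a/3$. Since $\nu_j\le1/25$, this gives $a>1/2$. Taking $u=\sqrt{\nu_j/a}$, or $u\to0$ if $\nu_j=0$, we get $|\ell|\le2\sqrt{a\nu_j}$ on $A_j$.

Along the segment $\{uv:|u|\le1/3\}\subset\frac12\boldsymbol B$ the function $\ell$ varies by $4a/3$. So $A_j$ lies in a plank of relative width at most $3\sqrt{2\nu_j}$ with respect to $\frac12\boldsymbol B$. These widths sum to less than 1. By Ball's theorem, the sets $A_j$ do not cover $\frac12\boldsymbol B$. □

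For higher degrees the sets $A_j$ need not lie in thin planks, and a different argument is required.

## 4. Analysis of the index and of multisection

### 4.1. A plank theorem for polynomials

In this subsection $K\subset\mathbb R^n$ is the unit ball of an arbitrary norm $\|\cdot\|$. We fix a second norm $N$ and a number $S\in[1,\infty]$ such that, for all $x$ and $y$,

$$
\|x\|\le N(x)\le2\|x\|,\qquad \frac{N(x+y)^2+N(x-y)^2}{2}\le N(x)^2+S\,N(y)^2.\tag{4}
$$

For $S=\infty$ the second condition is void, so $N=\|\cdot\|$ and $S=\infty$ is always a possible choice. For $q\ge2$, the $\ell_q$-norm satisfies the second condition with $S=q-1$ [3]. For $K=\boldsymbol B$ we take $q=\log_2 4n$, so that (4) holds with $S=\log_2 2n$. Put

$$
\Lambda(\rho)=\ln\bigl(10\min\{S,1/\rho\}\bigr)\quad(0<\rho\le1),\qquad W(x)=2\ln\bigl(1+16N(x)^2\bigr).
$$

The function $\Lambda$ is nonincreasing and at least $\ln10$. We denote the Cauchy mean in the real variable $u$ by

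$$
\mathrm E_\rho\,\psi(u)=\frac1\pi\int_{-\infty}^\infty\psi(u)\,\frac{\rho\,du}{u^2+\rho^2}.
$$

**Lemma 1.** *Let $Q$ be a nonzero univariate complex polynomial of degree at most $d$, and let $\rho>0$.*

*(a) If $Q(0)\ne0$, then*
$$
\mathrm E_\rho\ln|Q(u)|\ge\ln|Q(0)|+\tfrac12\sum_{\zeta}\ln\bigl(1+\rho^2/|\zeta|^2\bigr)\ge\ln|Q(0)|,
$$
*where $\zeta$ runs over the complex zeros of $Q$.*

*(b) $\mathrm E_\rho\ln|Q(u)|\ge\ln|Q(1)|-\frac d2\ln(1+\rho^{-2})$.*

*Proof.* Poisson's formula for the half-plane gives

$$
\mathrm E_\rho\ln|u-\zeta|=\tfrac12\ln\bigl((\operatorname{Re}\zeta)^2+(|\operatorname{Im}\zeta|+\rho)^2\bigr)\ge\tfrac12\ln(|\zeta|^2+\rho^2).
$$

Summing over the zeros proves (a). For (b), use in addition $|1-\zeta|^2\le(|\zeta|^2+\rho^2)(1+\rho^{-2})$, which follows from the Cauchy–Schwarz inequality. □

**Lemma 2.** *Let $x\in\mathbb R^n$, and let $v\in K$ or $x+v\in K$. Then for $0<\rho\le1$,*

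$$
\mathrm E_\rho W(x+uv)\le W(x)+23\rho\Lambda(\rho).
$$

*Proof.* Put $h=(1+16N(x)^2)^{1/2}$. In both cases $4N(v)\le8+4N(x)\le9h$. Let $t=9|u|$. The mean of the two numbers $1+16N(x\pm uv)^2$ is at most $h^2(1+St^2)$ by (4). It is also at most $h^2(1+t)^2$ by the triangle inequality. By concavity of the logarithm,

$$
\frac{W(x+uv)+W(x-uv)}2-W(x)\le4\min\{St^2/2,\ \ln(1+t)\}.
$$

Under the Cauchy law, $t$ has the density $\frac2\pi\,\frac{9\rho}{t^2+81\rho^2}$ on $(0,\infty)$. Therefore

$$
\mathrm E_\rho W(x+uv)-W(x)\le\frac{72\rho}\pi\int_0^\infty\frac{\min\{St^2/2,\ \ln(1+t)\}}{t^2+\rho^2}\,dt.
$$

Let $\sigma=\min\{S,1/\rho\}\ge1$. The integrand is at most $S/2$ and at most $t/\rho^2$, so the integral over $[0,1/\sigma]$ is at most $1/2$. The remaining part is at most

$$
\int_{1/\sigma}^\infty\frac{\ln(1+t)}{t^2}\,dt=\sigma\ln(1+1/\sigma)+\ln(1+\sigma)\le1+\ln2\sigma.
$$

Finally, $3/2+\ln2<\ln10$ and $72/\pi<23$. □

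**Lemma 3.** *Let $P_1,\dots,P_r$ be nonzero polynomials on $\mathbb R^n$, with real or complex coefficients, of degrees at most $d_1,\dots,d_r$. Let $t_j>0$ with $\sum_jt_j\le1$, and put*

$$
\Phi(x)=\sum_{j=1}^r\frac{t_j}{d_j}\ln|P_j(x)|-W(x).\tag{5}
$$

*If $\|x\|\ge1/2$, then $\max_{|u|\le1/4}\Phi(ux)\ge\Phi(x)+\ln2$. Moreover, $\Phi$ attains a finite maximum over $\mathbb R^n$, and every maximum point has norm less than $1/2$.*

*Proof.* Let $V=\Phi+W$. The function $\zeta\mapsto V(\zeta x)$ is subharmonic on $\mathbb C$ and is at most $\ln(1+|\zeta|)+O(1)$. Subtract the Green function $\ln|4\zeta+\sqrt{16\zeta^2-1}|$ of the complement of $[-1/4,1/4]$. The difference is subharmonic and bounded above on that complement. The maximum principle at $\zeta=1$ gives the Bernstein–Walsh bound

$$
V(x)\le\max_{|u|\le1/4}V(ux)+\ln8.
$$

If $\|x\|\ge1/2$, then $\beta=16N(x)^2\ge4$. For $|u|\le1/4$ we then have

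$$
W(x)-W(ux)\ge2\ln\frac{1+\beta}{1+\beta/16}\ge\ln16.
$$

This proves the first statement. The function $\Phi$ is upper semicontinuous, is not identically $-\infty$, and tends to $-\infty$ at infinity. So it attains a finite maximum, and the first statement locates the maximum points. □

**Theorem 1.** *Let $P_1,\dots,P_r$ be as in Lemma 3, and let $\delta_1,\dots,\delta_r\in(0,1]$ satisfy*

$$
\sum_{j=1}^r d_j\,\delta_j\,\Lambda(\delta_j)\le\frac1{150}.
$$

*Then there is a point $x$ with $\|x\|<1/2$ such that, for every $j$,*

$$
|P_j(y)|>(d_j\delta_j)^{d_j}\max_K|P_j|\qquad\text{whenever }\|y-x\|\le\delta_j.
$$

*Proof.* Note that $d_j\delta_j<1/300$. Put $t_j=150d_j\delta_j\Lambda(\delta_j)$, and let $x$ maximize (5). By Lemma 3, $\|x\|<1/2$ and no $P_i$ vanishes at $x$.

Fix $j$, a vector $v$ as in Lemma 2, and $\rho\in[\delta_j,1]$. By maximality, $\mathrm E_\rho\Phi(x+uv)\le\Phi(x)$. Apply Lemma 1(a) to the terms with $i\ne j$, and Lemma 2 to $W$. This gives

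$$
\mathrm E_\rho\ln|P_j(x+uv)|-\ln|P_j(x)|\le\frac{d_j}{t_j}\,23\rho\Lambda(\rho)\le\frac{23\rho}{150\,\delta_j}.\tag{6}
$$

First take $\rho=4d_j\delta_j$ and $v=z-x$, where $z$ maximizes $|P_j|$ over $K$. Lemma 1(b) and (6) yield

$$
|P_j(x)|\ge\Bigl(\frac{\rho\,e^{-92/150}}{\sqrt{1+\rho^2}}\Bigr)^{d_j}|P_j(z)|>(2d_j\delta_j)^{d_j}\max_K|P_j|,\tag{7}
$$

because $4e^{-92/150}>2.16$ and $\rho<1/75$.

Next take $\rho=4\delta_j$ and any $v$ with $\|v\|=1$. By Lemma 1(a) and (6), every complex zero $\zeta$ of $u\mapsto P_j(x+uv)$ satisfies

$$
1+16\delta_j^2/|\zeta|^2\le e^{184/150}<5.
$$

Thus $|\zeta|>2\delta_j$. For $|u|\le\delta_j$ we obtain

$$
|P_j(x+uv)|=|P_j(x)|\prod_\zeta|1-u/\zeta|\ge2^{-d_j}|P_j(x)|.
$$

Together with (7), this proves the theorem. □

*Remark 1.* Suppose that only the values at $x$ are of interest, and let $a_j\in(0,1]$ satisfy $\sum_ja_j\Lambda(a_j)\le1/150$. The derivation of (7), with $t_j=150a_j\Lambda(a_j)$ and $\rho=4a_j$, gives $|P_j(x)|>a_j^{d_j}\max_K|P_j|$ for all $j$. So in every finite-dimensional normed space, real or complex, the condition $\sum_ja_j\ln(10/a_j)\le1/150$ is sufficient for the polynomial plank problem of [5]. For equal $a_j$ it allows values of order $1/(r\ln2r)$, where the dimension-free result of [5] allows $r^{-r}$.

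### 4.2. Feasible subboxes

**Theorem 2.** *Let $L=L(n,D)$ be given by (2), and let $\delta=1/(1500DL)$.*

*(a) Every box $\boldsymbol X$ has a subbox of relative width $\delta$ on which none of $g_1,\dots,g_r$ vanishes.*

*(b) If witnesses in $\boldsymbol X$ are given and*

$$
\nu(\boldsymbol X)\le\frac1{1500L},\tag{8}
$$

*then $\boldsymbol X$ has a strictly feasible subbox of relative width $\delta$.*

*Proof.* Take $K=\boldsymbol B$ and $S=\log_2 2n$. Since $L\ge\ln10$, we have

$$
\Lambda(\delta)\le L+\ln(1500L)\le5L.\tag{9}
$$

For (a), apply Theorem 1 to $g_1,\dots,g_r$ with all $\delta_j=\delta$. Its hypothesis holds because $D\delta\Lambda(\delta)\le1/300$. The box $x+\delta\boldsymbol B$ lies in $\boldsymbol B$ because $\|x\|_\infty<1/2$.

For (b), apply Theorem 1 to the polynomials in (3), with $\delta_j=\delta+\nu_j^{1/d_j}/d_j$. By (8) and (9),

$$
\sum_jd_j\delta_j\Lambda(\delta_j)\le5L\,\bigl(D\delta+\nu(\boldsymbol X)\bigr)\le\frac1{150}.
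$$

For $y\in x+\delta\boldsymbol B$ we get $P_j(y)=|P_j(y)|>(d_j\delta_j)^{d_j}\ge\nu_j$. By (3), this means $g_j(y)<0$. □

*Remark 2.* Condition (8) is a rigorous existence test for any inclusion functions. When it holds for a box $\boldsymbol X\subseteq\boldsymbol X_0$, we have $f^*\le\overline{\boldsymbol f}(\boldsymbol X)$, even if $\boldsymbol X$ is undetermined. If $f$ is a polynomial, then $f-\hat f$ may be added as a further constraint. For $\hat f$ inside the range of $f$, its exact violation degree is $1-p(\hat f,\boldsymbol X)$. The test for the enlarged system proves $f^*<\hat f$.

### 4.3. The width cannot be improved

We now show that the factor $L$ in the width is necessary. The construction uses two known phenomena. Polynomials bounded by $e^{|u|}$ can oscillate near the origin at a rate that grows logarithmically with the degree, see [14]. Also, the averages of a bounded vector over the nodes of a binary tree form a bounded martingale, which cannot increase substantially at every step.

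**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $n,D\ge1$ there is a nonzero real polynomial of degree at most $D$ which has a zero in every subbox of $\boldsymbol B$ of relative width at least $C/(D\,L(n,D))$.*

*Proof.* Let $m=\lfloor\min\{D^{1/10},\log_2n-2\}\rfloor$. If $m<700$, then $L(n,D)$ is bounded by an absolute constant. In this case it suffices to take the polynomial in $x_1$ with the zeros $-1+2l/(D+1)$, $l=1,\dots,D$.

Assume from now on that $m\ge700$, and put

$$
\lambda=\ln\Bigl(1+\frac m{226}\Bigr),\quad s=\Bigl\lfloor\sqrt{\tfrac{D}{28m}}\Bigr\rfloor,\quad \delta=\frac{13}{ms^2\lambda},\quad \gamma=\frac{s\delta}2,\quad \varepsilon=2^me^{-s}.
$$

Since $D\ge m^{10}$, we have $s\ge5m^4$. Also $1<\lambda<\ln m$. It follows that

$$
\delta\le1/m,\qquad \delta>16\varepsilon,\qquad m^2\gamma\ge(\ln m)/s.\tag{10}
$$

Moreover, $ms^2\ge D/112$. Since $\min\{D,\log_22n\}\le(m+4)^{10}$, we also have $L(n,D)=O(\lambda)$. Hence $\delta=O(1/(D\,L(n,D)))$, and it is enough to treat subboxes of relative width $\delta$.

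*1. The polynomial.* We use $2^{m+1}$ coordinates indexed by the binary words of length $m+1$, and $m+1$ further coordinates $y_0,\dots,y_m$. This is possible because $n\ge2^{m+2}$.

For a word $I$ of length $|I|\le m+1$, the *block* of $I$ consists of the coordinates whose index begins with $I$. Let $a_I$ be the mean of these coordinates. For $|I|\le m$ put $\Delta_I=(a_{I0}-a_{I1})/2$. Then $a_{I0}=a_I+\Delta_I$ and $a_{I1}=a_I-\Delta_I$. On $\boldsymbol B$ we have $|a_I|\le1$ and $|\Delta_I|\le1$.

For real $u$, define

$$
R(u)=\prod_{l=1}^m\Bigl(1+\frac{imu}l\Bigr)=e^{\alpha(u)+i\phi(u)},\qquad\text{where }\ \phi(u)=\sum_{l=1}^m\arctan\frac{mu}l .
$$

Here $\alpha\ge0=\alpha(0)$. Comparing the sums with integrals gives

$$
|\alpha'(u)|=m\sum_{l=1}^m\frac{m|u|}{l^2+m^2u^2}\le2m\qquad\text{for all }u,\tag{11}
$$

$$
\phi'(u)=m\sum_{l=1}^m\frac l{l^2+m^2u^2}\ge m\sum_{l=1}^m\frac1{l+225}\ge m\lambda\qquad\text{for }|u|\le15/m.\tag{12}
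$$

For $|I|\le m$ and $0\le k\le m$, define the complex polynomials

$$
F_I=e^{-12|I|}\,(3+y_{|I|})\,(3+a_I)^{12m}\,R(\Delta_I),\qquad G_k=\sum_{|I|=k}F_I^{\,s}.
$$

No $F_I$ vanishes on $\boldsymbol B$, and $\deg G_k\le14ms$. Our polynomial is $P=Q_1Q_2Q_3$, where

$$
Q_1=\prod_{k=0}^m\operatorname{Re}G_k\cdot\operatorname{Im}G_k,\qquad
Q_2=\prod_{k\ne k'}\ \prod_{l=0}^{m^2}\bigl(|G_k|^2-e^{2l\gamma}|G_{k'}|^2\bigr),\qquad
Q_3=\operatorname{Re}\sum_{k=0}^mG_k^{\,s}.
$$

These are real polynomials on $\mathbb R^n$. We have $\deg Q_3\le14ms^2$ and

$$
\deg Q_1Q_2\le28ms\,(m+1)(m^3+m+1)\le56m^5s\le14ms^2.
$$

So $\deg P\le28ms^2\le D$.

No factor of $P$ is the zero polynomial. Indeed, $\operatorname{Re}G_k$ and $Q_3$ are positive at the origin. The polynomial $\operatorname{Im}G_k$ is positive at points of $\boldsymbol B$ where all $\Delta_I$ with $|I|=k$ equal the same small positive number. Finally, $|G_k|^2$ depends on $y_k$, while $|G_{k'}|^2$ does not.

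Suppose now that $P$ has no zero in some box $\boldsymbol Y=x+\delta\boldsymbol B\subseteq\boldsymbol B$. We derive a contradiction. Let $\mu=\max_{|I|\le m}|F_I(x)|$. Call a word $I$ with $|I|\le m$ *balanced* if $|\Delta_I(x)|\le14/m$.

*2. Unbalanced words contribute little.* We claim that $|F_I(x)|\le\mu/e$ if $I$ is not balanced. If $|I|=m$, compare $I$ with the empty word. By (11), at the point $x$,

$$
\ln|F_I/F_\emptyset|\le-12m+\ln2+12m\ln2+2m<-1.
$$

If $|I|<m$, choose $J\in\{I0,I1\}$ with $a_J(x)=a_I(x)+|\Delta_I(x)|$. Then, at $x$,

$$
\ln|F_J/F_I|\ge-12-\ln2+3m|\Delta_I|-2m|\Delta_I|>1.
$$

This proves the claim. Consequently, for every $k$, the unbalanced words contribute to $G_k(x)$ a sum of modulus at most $\varepsilon\mu^s$.

*3. The factor $Q_1$ excludes cancellation.* We claim that

$$
\max_k|G_k(x)|>2\varepsilon\mu^s.\tag{13}
$$

Choose $I$ with $|F_I(x)|=\mu$, and let $k=|I|$. Add $+\delta$ or $-\delta$ to all coordinates in the block of $I$. Both resulting points lie in $\boldsymbol Y$. In $G_k$ only the term $F_I^{\,s}$ changes, and it is multiplied by $(1\pm\delta/(3+a_I(x)))^{12ms}$. So $G_k$ takes values

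$$
G_k(x)+\theta_\pm F_I(x)^s\qquad\text{with }\theta_+\ge\delta/4,\quad\theta_-\le-\delta/4.
$$

The real or the imaginary part of $F_I(x)^s$ has modulus at least $\mu^s/2$. By (10), $\delta/8>2\varepsilon$. If (13) failed, the corresponding part of $G_k$ would take both signs on $\boldsymbol Y$, and $Q_1$ would have a zero there.

From now on, $k$ is an index attaining the maximum in (13).

*4. The factor $Q_2$ excludes ties.* We claim that

$$
|G_k|^s>m\,|G_{k'}|^s\quad\text{on }\boldsymbol Y,\qquad\text{for all }k'\ne k.\tag{14}
$$

Since $Q_1$ has no zero in $\boldsymbol Y$, the function $\Theta=\ln|G_k/G_{k'}|$ is continuous there. Its range $\Theta(\boldsymbol Y)$ is a closed interval. Varying $y_k$ alone shows that this interval has length at least $s\cdot2\delta/4=\gamma$. Also $\Theta(x)\ge0$.

If (14) failed for $k'$, then $\Theta$ would take a value at most $(\ln m)/s$. By (10), $\Theta(\boldsymbol Y)$ would meet $[0,m^2\gamma]$. It would then contain one of the numbers $0,\gamma,\dots,m^2\gamma$, and $Q_2$ would have a zero in $\boldsymbol Y$.

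*5. The dominant term can be rotated.* Let $|\tau|\le m\lambda\delta/2$. In this step $a_I$ and $\Delta_I$ denote the values at $x$. For each balanced word $I$ of length $k$, define $\xi_I$ and $\eta_I$ by

$$
\phi(\Delta_I+\xi_I)=\phi(\Delta_I)+\tau,\qquad
12m\ln\frac{3+a_I+\eta_I}{3+a_I}=\alpha(\Delta_I)-\alpha(\Delta_I+\xi_I).
$$

By (10) and (12), $\xi_I$ exists and $|\xi_I|\le\delta/2$. By (11), $|\eta_I|\le4(e^{|\xi_I|/6}-1)\le\delta/2$.

For each such $I$, add $\eta_I+\xi_I$ to the block of $I0$ and $\eta_I-\xi_I$ to the block of $I1$. All these blocks are disjoint, so the resulting point $x(\tau)$ lies in $\boldsymbol Y$. For words of length $k$, the value of $F_I$ is multiplied by $e^{i\tau}$ if $I$ is balanced, and is unchanged otherwise. Hence

$$
G_k(x(\tau))=e^{is\tau}U+U',
$$

where $U$ and $U'$ do not depend on $\tau$. By Step 2 and (13), $|U'|\le\varepsilon\mu^s<|U|$. Therefore

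$$
\frac d{d\tau}\arg G_k(x(\tau))=s\operatorname{Re}\frac1{1+e^{-is\tau}U'/U}>\frac s2.
$$

As $\tau$ runs through its range, the argument of $G_k^{\,s}$ increases by at least $s^2m\lambda\delta/2=13/2>2\pi$. So $G_k^{\,s}$ is a positive real number at one point of $\boldsymbol Y$ and a negative real number at another. By (14), it outweighs the other $m$ terms of $Q_3$ at both points. Thus $Q_3$ changes sign on $\boldsymbol Y$, which is a contradiction. □

Theorems 2 and 3 determine the worst-case order of the number of cuts.

**Corollary 1.** *Let $L=L(n,D)$.*

*(a) If $k\ge3000DL$, then the $k$-multisection of any box has a cell on which no $g_j$ vanishes. If the box satisfies (8), then it has a strictly feasible cell.*

*(b) There is an absolute constant $c>0$ with the following property. For all $n\ge1$ and $D\ge2$ there is a single constraint of degree at most $D$, with arbitrarily small exact violation degree on $\boldsymbol B$, such that for every $k\le cDL$ each cell of the $k$-multisection contains both feasible and infeasible points.*

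*Proof.* A subbox of relative width at least $2/k$ contains a cell, so (a) follows from Theorem 2.

For (b), take the polynomial $P$ of Theorem 3 for the degree $D'=\lfloor D/2\rfloor$. Since $D'L(n,D')\ge DL/6$, it has a zero in every cell when $c=1/(6C)$. Put $g=\eta-P^2$ with $\eta>0$. Then every cell contains an infeasible point. There are only finitely many cells, and $P$ vanishes identically on none of them. So for small $\eta$ every cell also contains a strictly feasible point. The exact violation degree is at most $\eta/\max_{\boldsymbol B}P^2$. □

*Remark 3.* In (b), all cells are undetermined for every inclusion function. In (a), overestimation may leave the strictly feasible cell undetermined, but its midpoint still gives an upper bound on $f^*$.

*Remark 4.* Theorem 1 with $S=\infty$ shows that every centrally symmetric convex body contains a homothetic copy of ratio $1/(1500D\ln10D)$ which misses a given algebraic hypersurface of degree $D$. By Theorem 3, this order is attained by cubes of dimension at least $2^D$. The order $1/D$ holds for hyperplanes in every norm [2] and for hypersurfaces in the Euclidean norm [8], but it fails for hypersurfaces in general norms.

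## 5. Computing a feasible point

The proof of Theorem 1 uses a global maximum of a nonconcave function. To find a feasible point, it is enough to maximize along the lines towards the witnesses and towards the midpoint of the box.

Let $\boldsymbol X=\boldsymbol B$, let $P_j$ be as in (3), and let $W$ be the function of Subsection 4.1 for $K=\boldsymbol B$. With $L'=L(n,r)\le L(n,D)$, put

$$
\omega_j=\nu_j^{1/d_j}+\frac1{1500rL'},\qquad t_j=750L'\omega_j,\qquad \Phi_k=\sum_{j=1}^k\frac{t_j}{d_j}\ln|P_j|-W.
$$

**Line search algorithm**

1. Set $x\leftarrow0$. For $k=1,\dots,r$, replace $x$ by a maximizer of $\Phi_k$ over $\{x+u(z_k-x):u\in\mathbb R\}$.
2. While $\|x\|_\infty\ge1/2$, replace $x$ by a maximizer of $\Phi_r$ over $\{ux:|u|\le1/4\}$.
3. If $g_j(x)\ge0$ for some $j$, replace $x$ by a maximizer of $\Phi_r$ over $\{x+u(z_j-x):u\in\mathbb R\}$, and go to Step 2.
4. Return $x$.

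The number $\Gamma=\max_j(\max_{\boldsymbol X}P_j)^{1/d_j}\ge1$ measures the quality of the witnesses. It equals 1 if each $z_j$ minimizes $g_j$ over $\boldsymbol X$.

**Theorem 4.** *Assume that $\nu(\boldsymbol X)\le1/(1500L')$, which holds in particular under (8). Then the algorithm returns a strictly feasible point of $\boldsymbol X$ after at most $r+4r(\ln\Gamma+2\ln r+54)$ univariate global maximizations.*

*Proof.* We have $\sum_jt_j\le1$ and $t_j\ge1/(2r)$. As in (9), $\Lambda(\omega_j)\le5L'$, so $\omega_j\Lambda(\omega_j)\le t_j/150$. By Lemma 3, the maximum of $\Phi_r$ is attained in $\boldsymbol B$. Hence $\Phi_r\le\ln\Gamma$ everywhere.

A maximum over a line is at least the Cauchy mean over that line. In Step 1 take $\rho=r^{-2}$. In the $k$-th search, apply Lemma 1(a) to $P_1,\dots,P_{k-1}$, Lemma 1(b) to $P_k$, and Lemma 2 to $W$. The new value of $\Phi_k$ is then at least the old value of $\Phi_{k-1}$ minus

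$$
\frac{t_k}2\ln(1+r^4)+23r^{-2}\ln(10r^2).
$$

Since $\Phi_0(0)=0$, Step 1 ends with $\Phi_r(x)\ge-2\ln r-54$.

Each search in Step 2 increases $\Phi_r$ by at least $\ln2$, by Lemma 3.

Before a search in Step 3 we have $x\in\boldsymbol B$ and $g_j(x)\ge0$. So (3) gives $|P_j(x)|\le\nu_j\le\omega_j^{d_j}$. Take $\rho=4\omega_j$. Apply Lemma 1(b) to $P_j$, Lemma 1(a) to the other polynomials, and Lemma 2 to $W$. The search increases $\Phi_r$ by at least

$$
t_j\Bigl(\ln4-\tfrac12\ln(1+\rho^2)-\tfrac{92}{150}\Bigr)>\frac{t_j}2\ge\frac1{4r}.
$$

So at most $4r(\ln\Gamma+2\ln r+54)$ searches follow Step 1. The returned point lies in $\boldsymbol B$ and satisfies all constraints strictly. □

## 6. Conclusions and future research

For polynomial constraints, feasibility degrees become a rigorous certificate after two changes. The lower interval bounds must be replaced by values at witnesses, and the product must be replaced by the sum of the $d_j$-th roots of the violation degrees. A box that passes the resulting test contains a strictly feasible subbox of relative width of order $1/(D\,L(n,D))$. This order is optimal, and it determines the worst-case number of parts per coordinate in a uniform multisection.

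Some questions remain open. We have proved that the factor $L$ is necessary in the width, but not that it is necessary in the threshold (8). The best threshold lies between $1/(1500L)$ and 2, and Proposition 1 removes the factor for the existence of a feasible point under quadratic constraints. Our constants were not optimized. In moderate dimensions the threshold $1/(4n)$ from [4] for the existence of a feasible point is numerically better, and we have made no computational study. It would also be useful to test the violation index as a selection criterion, and to extend the analysis to analytic constraints.

## References

1. A. Akopyan and A. Polyanskii (2026), A short proof of Ball's plank theorem, arXiv:2609.36163.
2. K. Ball (1991), The plank problem for symmetric bodies, *Inventiones Mathematicae* 104, 535–543.
3. K. Ball, E.A. Carlen, and E.H. Lieb (1994), Sharp uniform convexity and smoothness inequalities for trace norms, *Inventiones Mathematicae* 115, 463–482.
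4. Yu.A. Brudnyi and M.I. Ganzburg (1973), On an extremal problem for polynomials in $n$ variables, *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 37, 344–355.
5. D. Carando, D. Pinasco, and J.T. Rodríguez (2017), Non-linear plank problems and polynomial inequalities, *Revista Matemática Complutense* 30, 507–523.
6. L.G. Casado, I. García, and T. Csendes (2000), A new multisection technique in interval methods for global optimization, *Computing* 65, 263–269.
7. C. Füllner, P. Kirst, H. Otto, and S. Rebennack (2024), Feasibility verification and upper bound computation in global minimization using approximate active index sets, *INFORMS Journal on Computing*, doi:10.1287/ijoc.2023.0162.
8. A. Glazyrin, R. Karasev, and A. Polyanskii (2023), Covering by planks and avoiding zeros of polynomials, *International Mathematics Research Notices* 2023(13), 11684–11700.
9. A. Glazyrin, R. Karasev, and A. Polyanskii (2022), Extensions of polynomial plank covering theorems, arXiv:2211.10886.
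10. R.B. Kearfott (1998), On proving existence of feasible points in equality constrained optimization problems, *Mathematical Programming* 83, 89–100.
11. P. Kirst, O. Stein, and P. Steuermann (2015), Deterministic upper bounds for spatial branch-and-bound methods in global minimization with nonconvex constraints, *TOP* 23, 591–616.
12. M.Cs. Markót, J. Fernández, L.G. Casado, and T. Csendes (2006), New interval methods for constrained global optimization, *Mathematical Programming* 106, 287–318.
13. O. Ortega-Moreno (2021), An optimal plank theorem, *Proceedings of the American Mathematical Society* 149, 1225–1237.
14. P. Nevai and V. Totik (1986), Weighted polynomial inequalities, *Constructive Approximation* 2, 113–127.
15. Y. Zhao (2022), Exploring a planet, revisited, *American Mathematical Monthly* 129, 678–680.
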